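# The Price of the Transpose in Scaled Projection-Type Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a monotone variational inequality with $F(x)=Mx+q$, the modified projection method of Solodov and Tseng accepts any scaling matrix $P\succeq(I+M^T)(I+M)$, and its rate in the norm of $P$ does not depend on the condition number $\kappa$ of $P$. The method multiplies by $M^T$. We show that, in high dimension, no method that only evaluates $F$ has this property, even if it is randomized. Under a global error bound with constant $\tau\ge32$, reducing the distance to the solution set by a small factor $\epsilon$ takes $\Theta(\kappa^{1/4}\tau\log(1/\epsilon))$ evaluations, against $O(\tau^2\log(1/\epsilon))$ iterations of the Solodov–Tseng method. Without an error bound, a residual of $\epsilon$ times the initial distance takes $\Theta(\kappa^{1/4}/\epsilon)$ evaluations. If the error bound holds and the solution is unique, the cost of halving the distance falls to $O(\tau\log\kappa\log\log\kappa)$ for large $\kappa$, and it is $\Omega(\tau\log\kappa)$ once $\tau$ exceeds a constant times $\log^2\kappa$. The lower bounds hold for linear equations. The upper bounds hold for every closed convex set and for nonlinear $F$ satisfying the corresponding Lipschitz condition.

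**Key words.** Monotone variational inequalities, scaling, transpose-free methods, error bound, oracle complexity.

**AMS subject classifications.** 65F10, 65K15, 90C33, 90C60

## 1. Introduction

Let $X\subseteq\Re^n$ be closed and convex and let $F:\Re^n\to\Re^n$ be monotone. The problem VI$(X,F)$ asks for an $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\forall x\in X.\tag{1}$$

We assume that its solution set $S$ is nonempty. This set consists of the zeros of $r(x)=x-[x-F(x)]^+$, where $[\cdot]^+$ is the Euclidean projection onto $X$.

For $F(x)=Mx+q$, Solodov and Tseng [14, Algorithm 2.1] studied the iteration
$$x^{i+1}=x^i-\gamma_iP^{-1}(I+M^T)r(x^i),$$
special cases of which are due to He [7]. Here $\gamma_i$ is an explicit stepsize and $P$ is a symmetric positive definite scaling matrix. Multiplying $P$ by a scalar leaves the iterates unchanged, so we normalize it. We call $P$ *admissible* for $F$, affine or not, if

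$$\|(x+F(x))-(y+F(y))\|\le\|x-y\|_P\quad\forall x,y\in\Re^n.\tag{2}$$

For affine $F$ this means $P\succeq(I+M^T)(I+M)$. We also use the error bound of [14], in the global and scaled form

$$d_P(x,S)\le\tau\|r(x)\|\quad\forall x\in\Re^n,\tag{3}$$

where $\tau\ge1$ and $d_P$ is distance in the norm $\|\cdot\|_P$. For admissible $P$, inequality (10) of [14] with $\theta=1$ gives
$$d_P(x^{i+1},S)^2\le d_P(x^i,S)^2-\|r(x^i)\|^2 .$$
Put $R=d_P(x^0,S)$. The method thus finds a point with $\|r(x)\|\le\epsilon R$ in $O(\epsilon^{-2})$ iterations and, under (3), a point with $d_P(x,S)\le\epsilon R$ in $O(\tau^2\log(1/\epsilon))$ iterations. Neither bound involves the condition number $\kappa$ of $P$.

For non-affine $F$, the methods of [14] replace $I+M^T$ by $I-\alpha F$. They still accept a scaling matrix, but the experiments in [14, §4] benefited from one only in the affine case. This raises the question of whether any method can make full use of $P$ without $M^T$.

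The later work known to us does not answer this question. Accelerated extragradient methods [15, 10, 3] reduce the residual at the rate $O(1/k)$, which is optimal in terms of the Euclidean Lipschitz constant [11, 15]. For equations satisfying (2), however, their guarantee is $O(\kappa^{1/2}R/k)$. In numerical linear algebra, Dereziński, Epperly and Meyer [5] showed that solving an orthogonal system without the transpose can require $n/2$ matrix–vector products; see [6, 4] for further work on transpose-free computation. That example is not monotone. For monotone problems with $\kappa=1$, the accelerated methods already improve on the bounds above without using $M^T$. Any separation must therefore come from the scaling.

In this paper we determine the cost of doing without $M^T$. A *transpose-free method* is given $X$, $P$, $x^0$, $R$ and, when (3) is assumed, $\tau$. It learns about $F$ only by evaluating it at adaptively chosen points of $\Re^n$. It may be randomized and may do any amount of other computation. We count evaluations in the worst case over all dimensions and all problems for which $P$ is admissible and has condition number at most $\kappa$. With $\lambda=1+\ln\kappa$, our results are the following.

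| Assumptions | Goal | Method of [14], $F$ affine | Best transpose-free method |
|---|---|---|---|
| $\epsilon<1/5000$ | $\Vert r(x)\Vert\le\epsilon R$ | $O(\epsilon^{-2})$ | $\Theta(\kappa^{1/4}/\epsilon)$ |
| (3), $\tau\ge32$, $\epsilon\le1/40$ | $d_P(x,S)\le\epsilon R$ | $O(\tau^2\log\frac1\epsilon)$ | $\Theta(\kappa^{1/4}\tau\log\frac1\epsilon)$ |
| (3), unique solution | $d_P(x,S)\le R/2$ | $O(\tau^2)$ | $O(\tau\lambda\log(1+\lambda))$; $\Omega(\tau\lambda)$ if $\tau\ge C\lambda^2$ |

Here $C$ is an absolute constant. In the last row we also prove the lower bound $\Omega(\tau\lambda^\beta)$ for each $\beta\in(0,1)$, with constants depending on $\beta$, as soon as $\tau$ exceeds a constant depending on $\beta$. So uniqueness of the solution lowers the dependence on $\kappa$ from a power to nearly a logarithm, but does not remove it.

In §2 we prove the lower bounds, for affine $F$ and $X=\Re^n$. In §3 we prove the upper bounds, for general $F$ and $X$, by methods that use one Euclidean projection per iteration. Some open questions are listed in §4.

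As to notation, $\|\cdot\|$ is the 2-norm and $\|x\|_W=(x^TWx)^{1/2}$. A positive semidefinite matrix need not be symmetric, and $\preceq$ is the usual order on symmetric matrices. The normal cone map of $X$ is $N_X$. By monotonicity, (2) implies

$$P\succeq I,\qquad\|F(x)-F(y)\|\le\|x-y\|_P.\tag{4}$$

## 2. Lower Bounds for F Affine

In this section $X$ is the whole space, so $r=F$, and $x^0=0$. A *$\tau$-instance* is a pair $(F,P)$ such that $F$ is affine and monotone, $S\neq\emptyset$, $P$ is diagonal and admissible, and (3) holds. The dimension of our instances depends on the parameters and on the number of evaluations. Some such dependence is unavoidable, since $n+1$ evaluations determine $F$.

We first reduce arbitrary methods to methods that stay in a given chain of subspaces. Revealing a random rotation one query at a time is a standard device [13, 5]. The version below respects $P$.

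**Lemma 2.1.** *Let $(\hat F,\hat P)$ be a $\tau$-instance on $\Re^h$ with solution set $\hat S$. Let $\{0\}=E_0\subseteq\dots\subseteq E_k$ be subspaces with $\hat PE_i\subseteq E_i$ and $\hat F(E_{i-1})\subseteq E_i$ for $1\le i\le k$. For every transpose-free method making at most $k$ evaluations, there is a $\tau$-instance $(F,P)$ on which, with probability at least $0.9$, the output $x$ satisfies*
$$d_P(x,S)\ge0.99\inf_{y\in E_k}d_{\hat P}(y,\hat S).$$
*Moreover, $P$ and $\hat P$ have the same condition number, $d_P(0,S)=d_{\hat P}(0,\hat S)$, and $S$ is a singleton if $\hat S$ is.*

*Proof.* Write $\hat F(y)=\hat My+\hat q$. For large $N$, identify $\Re^{hN}$ with the $h\times N$ matrices, fix a coordinate vector $e\in\Re^N$, and put
$$PY=\hat PY,\qquad F_0(Y)=\hat MY+\hat qe^T.$$
Then $F_0$ is a direct sum of $\hat F$ and $N-1$ translates of $\hat F$ that vanish at the origin. Let $U$ be uniformly distributed on the group of orthogonal maps commuting with $P$, and let $F(x)=UF_0(U^Tx)$. For every $U$, the pair $(F,P)$ is a $\tau$-instance with the properties in the last sentence of the lemma.

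Let $\Xi_1,\dots,\Xi_{k+1}$ be independent standard Gaussian $h\times N$ matrices, and let $V\subseteq\Re^N$ be the span of their rows. Define
$$\mathcal E_i=\{ye^T+Y:\ y\in E_i,\text{ all rows of }Y\text{ lie in }V\}.$$
These subspaces are $P$-invariant, and $F_0(\mathcal E_{i-1})\subseteq\mathcal E_i$.

Fix the random choices of the method, and assume it makes exactly $k$ evaluations. We generate $U$ as the method runs. At each stage $U$ has been determined on a $P$-invariant subspace $\mathcal D$, initially $\{0\}$, and is conditionally uniform among the group elements with that restriction.

Let $x$ be the $i$th point named by the method. In each eigenspace $H$ of $P$, take the part of $x$ orthogonal to $U\mathcal D$. If it is nonzero, the preimage of its direction is uniform on the unit sphere of $H\cap\mathcal D^\perp$. We realize this preimage as the normalized projection of $\Xi_i$ onto $H\cap\mathcal D^\perp$, and adjoin it to $\mathcal D$. Now $U^Tx\in\mathcal D$ is determined, and so is $w=F_0(U^Tx)$. We adjoin to $\mathcal D$ the components of $w$ in the eigenspaces of $P$, draw their images, and return $Uw$.

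By induction, $\mathcal D\subseteq\mathcal E_i$ after $i$ evaluations. Treating the output $x$ as point number $k+1$ gives $U^Tx\in\mathcal E_k$.

The projection of $e$ onto $V$ has expected squared norm $(k+1)h/N$. So for large $N$, with probability at least $0.9$, there is a $\pi\in V^\perp$ with $e^T\pi=1$ and $\|\pi\|\le1/0.99$. The map $Y\mapsto Y\pi$ sends $\mathcal E_k$ into $E_k$ and the zeros of $F_0$ into $\hat S$, and $\|Y\pi\|_{\hat P}\le\|\pi\|\,\|Y\|_P$. This proves the inequality for random $U$. Averaging gives a fixed $U$ for which it holds with probability at least $0.9$ over the choices of the method. □

Our main example has a singular matrix of the form $J^T\mathbf GJ$. The factor $\mathbf G$ makes the scaled matrix well conditioned on the complement of its kernel, but it carries information along a chain of coordinates in one direction only. A product with the transpose advances far along the chain, while an evaluation of $F$ advances at most two places.

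**Theorem 2.2.** *Let $\kappa\ge1$, $\tau\ge32$ and $k\ge1$. For every transpose-free method making at most $k$ evaluations, there is a $\tau$-instance, with $P$ of condition number $\kappa$ and $R>0$, on which the output satisfies*

$$d_P(x,S)\ge\frac R{20}\exp\Big(-\frac{64k}{\tau\kappa^{1/4}}\Big)$$

*with probability at least $0.9$.*

*Proof.* Put $K=\sqrt\kappa$, $\mu=16/(\tau\sqrt K)\le1/2$ and $\rho=1-\mu$. Choose an integer $\ell$ with $\rho^\ell\le\mu/2$, and let $m=(k+2)(\ell+3)$. Let $Z$ be the cyclic shift on $\Re^m$, so that $Ze_l=e_{l+1}$ with indices modulo $m$. Define the commuting matrices
$$C=I-\rho Z,\qquad D=\sqrt\rho\,(I-Z),\qquad G=\sum_{l=0}^{\ell-1}(\rho Z^T)^l,$$
and the block matrices
$$J_1=\begin{bmatrix}\mu I&0\\-D^T&C^T\end{bmatrix},\quad J_2=\begin{bmatrix}C^T&D\\0&\mu I\end{bmatrix},\quad\mathbf G=\begin{bmatrix}G&0\\0&G\end{bmatrix},\quad J=\big[J_1\ \ \sqrt KJ_2\big].$$
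Direct multiplication gives

$$J_2^TJ_1=\mu\,\mathrm{diag}(C,C^T).\tag{5}$$

Let $p=Ge_0$, $\omega=C^{-1}p$ and $o=(-\omega,\sqrt\rho\,\omega)$. On $\Re^{4m}$ we set
$$\hat F(y)=J^T(\mathbf GJy-o),\qquad A=\mathrm{diag}(I_{2m},KI_{2m}),\qquad\hat P=64A^2.$$

We first check that this is a $\tau$-instance. In the Fourier basis, $Z,C,D,G$ act as scalars $w,c,d,g$, where $|w|=1$, $c=1-\rho w$ and $g=(1-\rho^\ell\bar w^\ell)/\bar c$. Since $\mathrm{Re}(1/\bar c)\ge1/2$ and $\mu\le|c|\le2$, we have

$$\mathrm{Re}\,g\ge0,\qquad\tfrac12\le|gc|\le\tfrac32,\qquad|d|^2+\mu^2=|c|^2.\tag{6}$$

Hence $\hat M=J^T\mathbf GJ$ is positive semidefinite. Since $J_1$ and $\mathbf G$ are invertible, the solution set is $\hat S=\{y:\mathbf GJy=o\}$ and is nonempty. Consider
$$Q=\hat MA^{-1}=\begin{bmatrix}J_1^T\mathbf GJ_1&K^{-1/2}J_1^T\mathbf GJ_2\\K^{1/2}J_2^T\mathbf GJ_1&J_2^T\mathbf GJ_2\end{bmatrix}.$$
At each frequency, $J_1$ and $J_2$ are $2\times2$ matrices of squared Frobenius norm $2|c|^2$. So the diagonal blocks of $Q$ have norm at most $\max_w2|c|^2|g|\le6$. By (5) and (6), the singular values of $J_2^T\mathbf GJ_1$ and $J_1^T\mathbf GJ_2$ lie in $[\mu/2,3\mu/2]$. As $\mu\sqrt K\le1/2$, it follows that $\|Q\|\le7$. Thus $\|(I+\hat M)y\|\le8\|Ay\|$, and $\hat P$ is admissible.

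The rank of $Q$ is at most $2m$, and its lower left block has $2m$ singular values, each at least $\mu\sqrt K/2=8/\tau$. Therefore every nonzero singular value of $Q$ is at least $8/\tau$. This is (3).

Next we construct the chain. The identities $\mu I+\sqrt\rho D=C$ and $\mu\sqrt\rho\,I-D^T=\sqrt\rho\,Z^TC$ give

$$J_1^To=(-p,\ \sqrt\rho\,p),\qquad J_2^To=(-p,\ \sqrt\rho\,Z^Tp).\tag{7}$$

Let $E_i$ consist of the vectors whose four blocks are supported on the indices $-i(\ell+1)\le l\le2i-2$. These subspaces are $\hat P$-invariant, $E_0=\{0\}$, and $J^To\in E_1$ by (7). Each of $J$ and $J^T$ moves indices by at most one, while $\mathbf G$ only lowers them, by at most $\ell-1$. Hence $\hat F(E_{i-1})\subseteq E_i$.

It remains to compare distances. Put
$$\gamma=\|p\|^2=\sum_{l<\ell}\rho^{2l}\ge\frac{15}{32\mu}.$$
There is a solution $(y_1,0)$ with $\mathbf GJ_1y_1=o$. Multiplying this equation by $J_2^T$ and using (7) gives $\|y_1\|\le2\sqrt{2\gamma}/\mu$. Thus

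$$d_{\hat P}(0,\hat S)\le16\sqrt{2\gamma}/\mu.\tag{8}$$

For $y\in E_k$, the choice of $m$ ensures that both blocks of $\mathbf GJy$ vanish at the indices $2k,\dots,2k+\ell-1$. All terms of $\omega=\sum_{j\ge0}\rho^jZ^jp$ are nonnegative, so
$$\omega_l\ge\sum_{i<\ell}\rho^{l+i}\rho^i=\gamma\rho^l\qquad(0\le l<m).$$
Hence $\|\mathbf GJy-o\|\ge\gamma^{3/2}\rho^{2k}$. Also $\|\mathbf GJA^{-1}\|\le\max_w2|gc|\le3$. With (8), this yields
$$d_{\hat P}(y,\hat S)\ge\frac83\gamma^{3/2}\rho^{2k}\ge\frac{\gamma\mu}{6\sqrt2}\,\rho^{2k}\,d_{\hat P}(0,\hat S)\ge\frac{e^{-4\mu k}}{19}\,d_{\hat P}(0,\hat S).$$
Lemma 2.1 completes the proof. □

With $\tau=32$, the method of [14] gains a digit of accuracy on these instances in a bounded number of iterations, while transpose-free methods need on the order of $\kappa^{1/4}$ evaluations per digit. For general $\tau$, conjugate gradients on the normal equations for $MP^{-1/2}$ need $O(\tau\log(1/\epsilon))$ products, a factor of order $\kappa^{1/4}$ below the lower bound.

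The same example settles the case in which no error bound is assumed.

**Corollary 2.3.** *Let $\kappa\ge1$ and $k\ge1$. For every transpose-free method making at most $k$ evaluations, there is a solvable monotone linear equation, with $R>0$ and an admissible $P$ of condition number $\kappa$, on which, with probability at least $0.9$,*
$$\|r(x)\|\ge\frac R{5000}\min\Big\{1,\frac{\kappa^{1/4}}k\Big\}.$$

*Proof.* Apply Theorem 2.2 with $\tau=32\max\{1,k/\kappa^{1/4}\}$. Then use (3) and $640e^2<5000$. □

Theorem 3.4 will show that the singularity of $M$ is essential in Theorem 2.2. For nonsingular $M$ we use a second construction, in which $P$ has on the order of $\log\kappa$ distinct eigenvalues instead of two.

**Theorem 2.4.** *For each $\beta\in(0,1]$ there are constants $c_\beta,C_\beta>0$ with the following property. Let $\kappa\ge1$ and $\lambda=1+\ln\kappa$. Assume $\tau\ge C_\beta$ if $\beta<1$, and $\tau\ge C_1\lambda^2$ if $\beta=1$. For every transpose-free method making at most $k\le c_\beta\tau\lambda^\beta$ evaluations, there is a $\tau$-instance, with a unique solution and with $P$ of condition number at most $\kappa$, on which $d_P(x,S)>R/2$ with probability at least $0.9$.*

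*Proof.* Put $s=1+\lfloor\log_{4096}\kappa\rfloor$, so that $\lambda/10\le s\le\lambda$, and put $\rho=1-1/s$. Let $0<\delta\le1$, with $\delta s^2\le1$ if $\beta=1$. Set $\nu=1$ if $\beta<1$ and $\nu=2$ if $\beta=1$. For $|z|\le1$, $|u|\le1$ and $|w|=1$, define
$$\sigma(z)=\delta(1-\rho z)^\beta,\qquad h(z,u)=\Big(\frac{1-u+\delta}{1-u+\sigma(z)}\Big)^\nu,\qquad f(z,w)=(1-w+\sigma(z))\,h(z,\bar w).$$
We claim that, for some $b\ge1$ depending only on $\beta$,

$$\delta/b\le|f|\le b\quad(|z|\le1),\qquad\mathrm{Re}f\ge\delta/2\quad(|z|\le1/8).\tag{9}$$

Write $d=1-w$, so that $\mathrm{Re}\,d\ge0$ and $\delta\le|\bar d+\delta|\le3$. If $\beta<1$, then $|\arg\sigma|\le\beta\pi/2$. Both $|d+\sigma|$ and $|\bar d+\sigma|$ then lie between $\cos((1+\beta)\pi/4)\,(|d|+|\sigma|)$ and $|d|+|\sigma|$, which gives the bounds on $|f|$.

Let $\beta=1$. According as $|d|\ge2|\sigma|$ or not, we have
$$|f|\ge\frac{2(|d|^2+\delta^2)}{9|d|}\ge\frac{4\delta}9\qquad\text{or}\qquad|f|\ge\frac{\delta^2\,\mathrm{Re}\,\sigma}{9|\sigma|^2}\ge\frac\delta{18}.$$
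For the upper bound, note that $|h|\le(1+\delta/|\bar d+\sigma|)^2$, $|\sigma|\le2\delta$ and $\mathrm{Re}\,\sigma\ge\delta/s$. Hence $|f|\le9$ if $|d|\ge4\delta$, and $|f|\le6\delta(1+s)^2\le24$ otherwise.

Finally, let $|z|\le1/8$, with any $\beta$. The binomial series gives $|\sigma-\delta|\le\delta/8$. So $f=(d+\delta)(1+\zeta)(1+\zeta')^{-\nu}$, where $|\zeta|$ and $|\zeta'|$ are at most $t=\delta/(8|d+\delta|)\le1/8$. Since $(1+t)(1-t)^{-2}-1\le4t$, we get $|f-(d+\delta)|\le\delta/2$. This proves (9).

We now take $C_\beta=6b^2$ and $\delta=6b^2/\tau$, which meets the conditions on $\delta$. The function $h$ is analytic near the closed bidisc and has real Taylor coefficients. Replace it by a Taylor polynomial $\tilde h$ of degree $\ell$ so large that the corresponding function $\tilde f$ is within $\delta/(2b)$ of $f$. Then $\delta/(2b)\le|\tilde f|\le2b$, and $\mathrm{Re}\tilde f\ge0$ for $|z|\le1/8$.

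Let $L$ be the $s\times s$ matrix with ones on the subdiagonal and zeros elsewhere. If $\phi$ is analytic near the closed unit disc, then $\phi(L)$ is a compression of multiplication by $\phi$ on the square-integrable functions on the circle. Hence $\|\phi(L)\|\le\max|\phi|$, and the Hermitian part of $\phi(L)$ is positive semidefinite if $\mathrm{Re}\,\phi\ge0$.

We work on $\Re^s\otimes\Re^m$, with $m$ chosen below. The matrices $L$, $\Sigma=\sigma(L)$ and $A=\mathrm{diag}(1,64,\dots,64^{s-1})$ act on the first factor, and the cyclic shift $Z$ acts on the second. Put
$$Q=\tilde h(L,Z^T)(I-Z+\Sigma),\qquad\hat M=QA,\qquad\hat P=9b^2A^2.$$
Diagonalizing $Z$ turns $Q$ into a direct sum of matrices $\tilde f(L,w)$. So $\|Q\|\le2b$ and $\|Q^{-1}\|\le2b/\delta$, which give admissibility and (3). Since $A^{-1/2}LA^{1/2}=L/8$, the matrix $A^{-1/2}\hat MA^{-1/2}$ becomes a direct sum of matrices $\tilde f(L/8,w)$. Hence $\hat M$ is positive semidefinite. The condition number of $\hat P$ is $4096^{s-1}\le\kappa$.

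We next choose the solution. The $j$th entry of $(I-\rho L)^{-1}(1,\dots,1)^T$ is at least $j/e$, so $\|(I-\rho L)^{-1}\|\ge s/5$. Also $\|(I-\rho L)^{\beta-1}\|\le s^{1-\beta}$, and therefore $\|(I-\rho L)^{-\beta}\|\ge s^\beta/5$. Thus some unit vector $\xi$ satisfies
$$\|\Sigma\xi\|\le\eta:=5\delta s^{-\beta}.$$
As $\Sigma$ is positive semidefinite, $\Gamma=(I+\Sigma)^{-1}$ has norm at most one. Since $\xi-\Gamma\xi=\Gamma\Sigma\xi$, the norms $\|\Gamma^l\xi\|$ are nonincreasing and at least $1-l\eta$. Take $m\ge\max\{1/\eta,4k\ell\}$ and set
$$\omega=\sum_{l=0}^{m-1}\Gamma^l\xi\otimes e_l,\qquad\hat F(y)=Q(Ay-\omega).$$
Then $\|\omega\|^2\ge1/(3\eta)$, and $(I-Z+\Sigma)\omega$ is supported at the index $l=0$. Hence the subspaces
$$E_i=\Re^s\otimes\mathrm{span}\{e_l:-i\ell\le l\le i-1\}$$
satisfy the hypotheses of Lemma 2.1.

With $c_\beta=1/(3600b^2)$ we have $k\le1/(12\eta)$. So the indices $0,\dots,k-1$ carry at most a quarter of $\|\omega\|^2$. The same is true of the last $k\ell$ indices, because the norms $\|\Gamma^l\xi\|$ are nonincreasing. Thus $\|Ay-\omega\|\ge\|\omega\|/\sqrt2$ for all $y\in E_k$. The result follows from Lemma 2.1, since $0.99/\sqrt2>1/2$. □

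These instances satisfy $(I+M^T)(I+M)\preceq P\preceq\tau^2(I+M^T)(I+M)$. Taking $\beta=1/2$ and $\tau=C_{1/2}$, we see that the cost is unbounded even when $P$ is within an absolute constant factor of the choice $(I+M^T)(I+M)$ suggested in [14].

## 3. Algorithms for F Non-Affine

Now let $X$ be any closed convex set, $F$ any monotone map with $S\ne\emptyset$, and $P$ admissible. We present two methods. The first matches Theorem 2.2 and Corollary 2.3. The second is for problems with a unique solution.

To keep the projections Euclidean, we use a standard primal–dual reformulation (see [2]). Let $a^2\ge1$ be the least eigenvalue of $P$, with $a>0$, and let $K=\sqrt\kappa$. For $u=(x,v)\in\Re^{2n}$, define
$$\Phi(u)=\tfrac12\big(F(x)/a+v,\,-x\big),\qquad B(u)=\{0\}\times\tfrac12N_X^{-1}(v),\qquad T=\Phi+B.$$
Put $A=\mathrm{diag}(P^{1/2}/a,I)$ and $|u|=\|Au\|$. Then $B$ is maximal monotone, $\Phi$ is monotone and, by (4),

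$$I\preceq A\preceq KI,\qquad\|\Phi(u)-\Phi(u')\|\le|u-u'|.\tag{10}$$

The zeros of $T$ are the points $u^*=(x^*,-F(x^*)/a)$ with $x^*\in S$. We have

$$|(x^0,-F(x^0)/a)-u^*|\le\frac{\sqrt2}a\|x^0-x^*\|_P,\qquad\|r(x)\|\le5a\|g\|\quad\forall g\in T(x,v).\tag{11}$$

The first inequality follows from (4). For the second, write $g=(g_1,g_2)$ and $z=x+2g_2$. Then $v\in N_X(z)$, so $z=[z+av]^+$, and
$$\|r(x)\|\le\|x-z\|+\|z+av-x+F(x)\|\le4\|g_2\|+2a\|g_1\|.$$

Both methods call the fast extragradient iteration of Lee and Kim [10], in the composite form of Cai, Oikonomou and Zheng [3]. Given a monotone map $\Psi$, a symmetric positive definite $W$, a scalar $L>0$ and a point $u^0$, it sets $g^0=0$ and computes

$$\begin{aligned}\bar u^i&=(u^0+iu^i)/(i+1),& w^i&=\bar u^i-\tfrac i{i+1}(LW)^{-1}g^i,\\u^{i+1}&=\bar u^i-(LW)^{-1}(\Psi(w^i)+h^{i+1}),\quad& g^{i+1}&=\Psi(u^{i+1})+h^{i+1},\end{aligned}\tag{12}$$

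where $h^{i+1}\in B(u^{i+1})$. Our matrices $W$ are functions of $A$, so they are block diagonal and scalar on the $v$-block. The implicit step then has the form $v+\alpha z=\tilde v$, $v\in N_X(z)$, with $\alpha>0$, and is solved by the single projection $z=[\tilde v/\alpha]^+$. The following estimate is essentially that of [10, 3]. We include their argument to fix the constant.

**Lemma 3.1.** *Suppose $\|\Psi(u)-\Psi(u')\|_{W^{-1}}\le L\|u-u'\|_W$ for all $u,u'$, and let $u^*$ be a zero of $\Psi+B$. Then $\|g^k\|_{W^{-1}}\le2L\|u^0-u^*\|_W/k$ for $k\ge1$.*

*Proof.* After a change of variables, $W=I$ and $L=1$. Put $\hat g=\bar u^i-u^{i+1}$ and $\Delta=(i+1)\hat g^T((i+1)g^{i+1}-ig^i)$. The Lipschitz condition gives $\|g^{i+1}-\hat g\|\le\|\hat g-\frac i{i+1}g^i\|$, that is,
$$(i+1)^2\|g^{i+1}\|^2-i^2\|g^i\|^2\le2\Delta.$$
Monotonicity gives $i(i+1)(g^{i+1}-g^i)^T(u^{i+1}-u^i)\ge0$. We substitute
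$$i(u^{i+1}-u^i)=u^0-u^{i+1}-(i+1)\hat g,\qquad(i+1)(u^{i+1}-u^i)=u^0-u^i-(i+1)\hat g,$$
and obtain
$$(i+1)(g^{i+1})^T(u^{i+1}-u^0)-i(g^i)^T(u^i-u^0)\le-\Delta.$$
So $\frac{i^2}2\|g^i\|^2+i(g^i)^T(u^i-u^0)$ is nonincreasing, and it vanishes at $i=0$. Hence $\frac k2\|g^k\|^2\le(g^k)^T(u^0-u^k)\le(g^k)^T(u^0-u^*)$. □

What matters is the choice of $W$. Condition (10) bounds the Jacobian of $\Phi$ on one side only, and monotonicity recovers part of the bound on the other side. This is related to Kato's comparison of the fractional powers of an accretive operator and its adjoint [8], which fails at the exponent $1/2$ [12].

**Lemma 3.2.** *The map $\Psi=\Phi$ satisfies the Lipschitz condition of Lemma 3.1 in each of the following cases:*

*(a) $W=(A^{-2}+K^{-1}I)^{-1}$ and $L=4$;*

*(b) $W=sI+A+A^2/t$ with $0<s\le t$, and $L=4\log_2(t/s)+12$.*

*Proof.* Mollification preserves monotonicity and (10), so we may assume $\Phi$ is smooth. Each Jacobian $H$ is positive semidefinite and satisfies $\|Hx\|\le\|Ax\|$. It suffices to show that $|y^THx|\le L\|x\|_W\|y\|_W$. The Cauchy–Schwarz inequality for $H+H^T$ gives

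$$|y^THx|\le|x^THy|+2(x^THx)^{1/2}(y^THy)^{1/2}.\tag{13}$$

(a) Write $x=x_1+x_2$ with $x_1=A^{-2}Wx$ and $x_2=Wx/K$. Put $\xi_1=\|Ax_1\|$ and $\xi_2=\sqrt K\|x_2\|$, so that $\xi_1^2+\xi_2^2=\|x\|_W^2$. Define $y_i$ and $\eta_i$ from $y$ in the same way. For $i\ge j$ we have $|y_i^THx_j|\le\|y_i\|\|Ax_j\|\le\eta_i\xi_j$. Then (13) gives $|y_1^THx_2|\le3\eta_1\xi_2$. Summing, $|y^THx|\le\sqrt{12}\,\|x\|_W\|y\|_W$.

(b) Cut $(0,\infty)$ at $t$ and at those of the points $s,2s,4s,\dots$ that lie below $t$. This gives at most $\log_2(t/s)+3$ intervals, which we number from left to right. Let $\theta_1=s$, and for $i>1$ let $\theta_i$ be the left endpoint of the $i$th interval. Let $x_i,y_i$ be the components of $x,y$ in the corresponding spectral subspaces of $A$, with $W$-norms $\xi_i,\eta_i$. The form of $W$ gives
$$\|y_i\|\le\eta_i/\sqrt{\theta_i},\qquad\|Ax_j\|\le\sqrt{2\theta_j}\,\xi_j.$$
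So $|y_i^THx_j|\le\sqrt2\,\eta_i\xi_j$ for $i\ge j$. By (13), $|y_i^THx_j|\le3\sqrt2\,\eta_i\xi_j$ for $i<j$. For $m$ intervals, the matrix of these coefficients has Frobenius norm at most $\sqrt{10}\,m\le4m$. The claim follows, since the components are $W$-orthogonal. □

The first method uses case (a). On the $x$-block it scales by $a^2P^{-1}+\kappa^{-1/2}I$, so it needs only products with $P^{-1}$ and the extreme eigenvalues of $P$.

**Algorithm 3.1.** *Given $x^0$, run (12) from $u^0=(x^0,-F(x^0)/a)$ with $\Psi=\Phi$, $W^{-1}=A^{-2}+K^{-1}I$ and $L=4$. Let $x^k$ be the first block of $u^k$.*

**Theorem 3.3.** *Assume that $F$ is monotone, $S\ne\emptyset$, and $P$ is admissible with condition number $\kappa$. With at most $2k+1$ evaluations and $k$ projections, Algorithm 3.1 produces a point satisfying*
$$\|r(x^k)\|\le57\kappa^{1/4}d_P(x^0,S)/k.$$
*If (3) holds and the algorithm is restarted every $\lceil114\tau\kappa^{1/4}\rceil$ iterations, each run at least halves $d_P(\cdot,S)$.*

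*Proof.* Let $x^*\in S$ be nearest to $x^0$ in $\|\cdot\|_P$. Since $W\preceq KI$ and $W\preceq A^2$, Lemmas 3.1 and 3.2(a) give
$$\|g^k\|\le\sqrt K\|g^k\|_{W^{-1}}\le8\sqrt K\,|u^0-u^*|/k.$$
Now apply (11) and $40\sqrt2<57$. The last assertion follows from (3). □

The second method sweeps through the spectrum of $A$ from the bottom up. One penalty holds the components already treated in place, and another restrains those not yet reached. Accumulating penalties of the first kind is the recursive regularization idea of Allen-Zhu [1]; see [9] for its use in minimax problems.

**Algorithm 3.2.** *Put $\delta=1/(90\tau)$, $b=\lceil\log_2K\rceil+2$ and $L=4\log_2(64b^4)+13$. Let $m$ be the least positive integer with $b^m\ge K$, and put $s_j=b^j$ and $t_j=64b^4s_j$. A cycle maps $y^0\in\Re^{2n}$ to $y^m$ as follows. For $j=0,\dots,m-1$, define*
$$\Phi_j(u)=\Phi(u)+\delta A(u-y^0)+\delta\sum_{i=1}^js_i(u-y^i),$$
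$$\Psi_j(u)=\Phi_j(u)+\frac\delta{t_j}A^2(u-y^0),\qquad W_j=s_jI+A+\frac{A^2}{t_j}.$$
*Starting from $y^j$, make $\lceil\log_2(32b^2)\rceil$ successive runs of (12) with $\Psi_j,W_j,L$, each of $\lceil8L/\delta\rceil$ iterations. Call the result $y^{j+1}$. Start the first cycle at $(x^0,-F(x^0)/a)$, and each later cycle at the result of the previous one.*

**Theorem 3.4.** *Assume that $F$ is monotone, $P$ is admissible with condition number $\kappa$, (3) holds, and $S=\{x^*\}$. Let $\lambda=1+\ln\kappa$ and $0<\epsilon<1$. A cycle of Algorithm 3.2 uses $O(\tau\lambda\log(1+\lambda))$ evaluations and projections. After $\lceil\log_2(2/\epsilon)\rceil$ cycles, the first block $x$ of the result satisfies $\|x-x^*\|_P\le\epsilon\|x^0-x^*\|_P$.*

*Proof.* We have $m\le b$ and $m=O(b/\log b)$, and each value of $j$ costs $O(\tau\log^2b)$ iterations. This gives the count. By (11), it remains to show that a cycle halves $D=|y^0-u^*|$.

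We begin with two observations. First, let $g\in T(u)$. By (3) and (11), $\|x-x^*\|_P/a\le5\tau\|g\|$. Also $v-v^*=2g_1-(F(x)-F(x^*))/a$ has norm at most $7\tau\|g\|$. Hence

$$|u-u^*|\le9\tau\|g\|\quad\forall g\in T(u).\tag{14}$$

Second, the linear part of $\Psi_j-\Phi$ lies between $\delta W_j/2$ and $2\delta W_j$. So, by Lemma 3.2(b), Lemma 3.1 applies with the stated $L$. Moreover, $\Psi_j+B$ is strongly monotone with modulus $\delta/2$ in $\|\cdot\|_{W_j}$. Each run of (12) therefore halves the $W_j$-distance to the zero $\tilde z^j$ of $\Psi_j+B$.

Let $z^j$ be the zero of the strongly monotone operator $\Phi_j+B$. We prove by induction that

$$\|y^i-z^{i-1}\|\le\frac D{4bs_i},\qquad|y^i-y^0|\le3D\qquad(1\le i\le m).\tag{15}$$

Assume (15) for $1\le i\le j$, where $0\le j<m$. For these $i$, monotonicity of $\Phi_{i-1}+B$ gives $(y^i-z^i)^T(z^i-z^{i-1})\ge0$. So $\|y^i-z^i\|$ and $\|z^i-z^{i-1}\|$ are both at most $D/(4bs_i)$. Summing a geometric series gives $\|z^j-y^i\|\le D/(2bs_i)$. Since $j\le b$, the set $T(z^j)$ contains a vector of norm at most $\delta(|z^j-y^0|+D/2)$. By (14), $|z^j-u^*|\le\frac1{10}(|z^j-u^*|+3D/2)$, and thus

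$$|z^j-u^*|\le D/6,\qquad|z^j-y^0|\le2D.\tag{16}$$

The operator $\Phi_j+B$ is strongly monotone with modulus $\delta s_j$ in the 2-norm. Comparing its values at $\tilde z^j$ and $z^j$ gives
$$s_jt_j\|\tilde z^j-z^j\|^2\le(y^0-\tilde z^j)^TA^2(\tilde z^j-z^j)\le|\tilde z^j-y^0|\,\big(2D-|\tilde z^j-y^0|\big).$$
Therefore

$$|\tilde z^j-y^0|\le2D,\qquad\|\tilde z^j-z^j\|\le\frac D{\sqrt{s_jt_j}}=\frac D{8b^2s_j}.\tag{17}$$

The starting error $e=y^j-\tilde z^j$ thus satisfies $|e|\le5D$ and $\|e\|\le2D/s_j$. (For $j=0$, use $\|e\|\le|e|\le2D$.) Consequently
$$\|e\|_{W_j}^2\le s_j\|e\|^2+\|e\|\,|e|+|e|^2/t_j\le16D^2/s_j.$$
The runs of (12) reduce this norm by a factor of at least $32b^2$, so $\|y^{j+1}-\tilde z^j\|_{W_j}\le D/\sqrt{t_j}$. It follows that
$$\|y^{j+1}-\tilde z^j\|\le\frac D{8b^2s_j},\qquad|y^{j+1}-\tilde z^j|\le D.$$
Together with (17), this proves (15) for $i=j+1$.

Finally, (15), (16) and $s_m\ge K$ give
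$$|y^m-u^*|\le K\|y^m-z^{m-1}\|+D/6\le D/8+D/6\le D/2.\qquad\square$$

Uniqueness enters in (16). Without it, the error bound places $z^j$ near some solution, but that solution may be far from $y^0$ in the norm $|\cdot|$. Theorem 2.2 shows that no transpose-free method can overcome this difficulty.

## 4. Concluding Remarks

The scaling guarantee of Solodov and Tseng for affine problems cannot be obtained from function values alone. In high dimension, the optimal transpose-free rates carry the factor $\kappa^{1/4}$, with or without a global error bound. Under that error bound, uniqueness of the solution reduces the factor to $O(\log\kappa\log\log\kappa)$.

Several questions remain. For unique solutions, our bounds on halving the distance differ by a factor $\log\log\kappa$ when $\tau\ge C_1\lambda^2$, and by more for smaller $\tau$. We also have not shown that the logarithmic factor must be paid again for each further halving. Finally, we do not know whether products with $\nabla F(x)^T$ can restore a linear rate independent of $\kappa$ when $F$ is nonlinear.
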